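# The Limits of Symmetric Proposals for Nonsymmetric Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonsymmetric determinantal point process (NDPP) is a distribution over subsets of $M$ items that can express attraction as well as repulsion. Han et al. (2022a) sample it in time sublinear in $M$ by rejection from a symmetric DPP. This takes $\prod_j(1+\omega_j)\le 2^{K/2}$ draws on average, where $K$ is the rank of the skew-symmetric part of the kernel and the $\omega_j\in(0,1]$ depend on its spectrum. Their data structure can also draw from any mixture of symmetric DPPs on the same features, chosen adaptively. We determine exactly what this freedom is worth. For every spectrum, the optimal worst-case number of draws is $\mathbb E\prod_j(1+\omega_jx)$, where $x$ follows the semicircle law on $[-1,1]$. So $2^{K/2}$ can be improved by a factor $\Theta(K^{3/2})$ and no more. We then allow arbitrary new features and total variation error $1/2$. We construct kernels that still require $\exp(\Omega(K/\log(M/K)))$ draws, unless the number of features is nearly linear in $M$. Finally, we show that the number of features needed for a constant rejection rate lies between $2^{\Omega(K)}$ and $2^{O(K\log K)}$.

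## 1 Introduction

A determinantal point process (DPP) weights each subset of $M$ items by a principal minor of a kernel matrix. With a symmetric kernel the items repel one another. Nonsymmetric DPPs (NDPPs) also allow attraction, and they can be learned at scale (Gartrell et al., 2019; 2021). Han et al. (2022a) reduce NDPP sampling to symmetric DPP sampling: they draw from a symmetric proposal with a tree-based sampler, and then accept or reject. Under an orthogonality constraint on the kernel, their expected number of draws is

$$\widehat U=\prod_{j=1}^{K/2}(1+\omega_j),\qquad \omega_j=\frac{2\sigma_j}{1+\sigma_j^2},$$

where $\pm\mathrm i\sigma_j$ are the nonzero eigenvalues of the skew-symmetric part. This can be as large as $2^{K/2}$, and they add a regularizer during learning to keep it small.

A better proposal might be expected to remove this factor. One tree, built on a feature matrix $Z$, serves every kernel $ZQZ^\top$ with $Q\succeq0$ (Gillenwater et al., 2019; Han et al., 2022b). A sampler could therefore pick $Q$ at random, adapt it to earlier draws, or add features to $Z$. Mixtures of symmetric DPPs can be positively correlated, so the usual argument that separates DPPs from NDPPs says nothing about such samplers. In this work we prove lower bounds for all of them. Our contributions are listed below and summarized in Table 1.

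- **The optimal rejection rate (Section 3).** With the kernel's own features, the optimal worst-case rate for each spectrum is exactly
$$U_*=\frac2\pi\int_{-1}^1\prod_{j=1}^{K/2}(1+\omega_jx)\,\sqrt{1-x^2}\,dx.\tag{1}$$
The rate $\widehat U$ is the same product evaluated at $x=1$. The upper bound needs no orthogonality constraint. The lower bound is attained on $O(K^2)$ items, and it holds asymptotically for random features.

- **A lower bound for arbitrary features (Section 4.1).** There is a kernel of rank at most $K$ whose total variation distance from every mixture of symmetric DPPs on any $cM/\log(M/K)$ features is at least $1-2e^{-cK/\log(M/K)}$. The number of features is optimal up to the logarithm, because with $M$ features every distribution is such a mixture.

- **The price of a constant rate (Section 4.2).** To guarantee two draws on average, $2^{\Omega(K)}$ features are necessary and $2^{O(K\log K)}$ suffice.

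**Table 1:** Expected number of draws from symmetric DPPs. Lower bounds are for worst-case kernels.

| Proposals | Error | Upper bound | Lower bound |
|---|---|---|---|
| The proposal of Han et al. (2022a) | 0 | $\widehat U$, given orthogonality | – |
| Any, on the kernel's features | 0 | $U_*$ | $U_*$ |
| Any, on any $cM/\log(M/K)$ features | $1/2$ | – | $e^{\Omega(K/\log(M/K))}$ |
| Any, on $2^{O(K\log K)}$ suitable features | 0 | $2$ | – |

For example, take $K=100$ and all $\sigma_j=1$. Then $\widehat U\approx1.1\times10^{15}$, and the best possible guarantee on the same features is $U_*\approx6.8\times10^{12}$.

## 2 Background

**Notation.** We write $W_{Y,E}$ for the submatrix of $W$ with rows $Y$ and columns $E$, and $W_Y$ for $W_{Y,Y}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projector onto a subspace $\mathcal F$ is $\Pi_{\mathcal F}$. All kernels are real. We identify $\mathbb C^k$ with $\mathbb R^{2k}$ and write $J$ for the real matrix of multiplication by $\mathrm i$. The random variable $x$ has density $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$. Its even moments are $\mathbb Ex^{2t}=\mathrm{Cat}_t/4^t$, where $\mathrm{Cat}_t=\frac{(2t)!}{t!(t+1)!}$ is the Catalan number.

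**Kernels.** An NDPP has $\Pr_L(Y)=\det(L_Y)/\det(I+L)$, where $L=VV^\top+A$. Here $A$ is skew-symmetric of rank $K=2m$, and $V$ has at most $K$ columns. The kernel is *orthogonal* (an ONDPP) if $V^\top A=0$. Put $S=I+VV^\top$. The Youla (1961) decomposition gives

$$S^{-1/2}AS^{-1/2}=O\Sigma JO^\top,\qquad O^\top O=I_K,\qquad \Sigma=\mathrm{diag}(\sigma_1,\sigma_1,\dots,\sigma_m,\sigma_m),\tag{2}$$

with $\sigma_j>0$. This defines $\sigma_j$, $\omega_j$ and $U_*$ for every kernel. For an ONDPP the left side of (2) is $A$, so the definition agrees with Section 1.

**Proposals.** A symmetric DPP has a marginal kernel $0\preceq P\preceq I$, meaning that $\Pr(T\subseteq Y)=\det(P_T)$ for all $T$. It is a DPP *over the feature space* $\mathcal F\subseteq\mathbb R^M$ if $P\preceq\Pi_{\mathcal F}$. We let $\mathcal Q(\mathcal F)$ be the convex hull of these distributions. This set is compact, so it contains infinite mixtures as well. The kernel's own feature space is $\mathcal F_L=\mathrm{col}(V)+\mathrm{col}(A)$.

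A DPP is *elementary* if $P$ is a projector. Every member of $\mathcal Q(\mathcal F)$ is a mixture of elementary DPPs over $\mathcal F$ (Hough et al., 2006, Theorem 7). If $W$ has $k$ columns, all in $\mathcal F$, then the function $Y\mapsto\det(W_{Y,:})^2$ on $k$-sets is $\det(W^\top W)$ times such an elementary DPP. The optimal rejection rate is

$$U(L,\mathcal F)=\inf\{U:\ \Pr\nolimits_L\le Uq\text{ pointwise, for some }q\in\mathcal Q(\mathcal F)\}.$$

**Adaptive samplers.** A *selection sampler over* $\mathcal F$ makes a sequence of draws and returns one of them. Given the past, including the decision to continue, each draw has a law in $\mathcal Q(\mathcal F)$. The sampler knows $L$ and has unlimited computation. Its *cost* is the expected number of draws. The model covers adaptive rejection sampling and importance resampling. It also covers Metropolis–Hastings chains that start at a draw and use state-dependent proposals in $\mathcal Q(\mathcal F)$.

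**Proposition 1.** *The output law of a selection sampler of cost $\tau<\infty$ is at most $\tau q$ for some $q\in\mathcal Q(\mathcal F)$. Hence the optimal cost of exact sampling is $U(L,\mathcal F)$.*

*Proof.* Let $\pi_t$ be the probability that draw $t$ is made, and let $q_t\in\mathcal Q(\mathcal F)$ be its law on that event. The output law is at most $\sum_t\pi_tq_t$, and $\sum_t\pi_t=\tau$. Conversely, rejection sampling has cost $U$ whenever $\Pr_L\le Uq$. ∎

**Intuition.** The kernel $L=J$ on $K$ items includes each of $K/2$ pairs independently with probability $1/2$. Here $\widehat U=2^{K/2}$. Yet $U(L,\mathcal F_L)=1$, since $\mathcal F_L=\mathbb R^K$ and every point mass is an elementary DPP. Positive correlation alone is therefore no obstacle. A hard kernel must spread its correlations over many overlapping directions.

### 2.1 Related Work

**Sampling.** Han et al. (2022b) give an approximate sampler that exchanges two items at a time. It assembles its output from many draws, so it is not a selection sampler. Poinas (2024, Proposition 3.10) studies a class of NDPPs that includes all skew-symmetric $L$. He shows that a member with one conjugate pair of eigenvalues is a mixture of two elementary DPPs, and he leaves the extension of the spectral sampler to two or more pairs open. Our results rule out the direct extension, in which the NDPP is written as a mixture of elementary DPPs on its own features.

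**Lower bounds.** Anari et al. (2023) use paired items as a hard instance for rejection from independent draws. Anzai and Hino (2026) use positive correlations to bound the error of approximation by a single symmetric DPP. Block and Polyanskiy (2023) study samplers that select among draws from a fixed proposal, and Proposition 1 is the standard union bound from that setting. Kraus et al. (2009) use linear witnesses to separate paired quantum states from mixtures of Slater determinants, the quantum counterparts of elementary DPPs. We know of no earlier lower bound on rejection rates that holds against mixtures of symmetric DPPs.

**Techniques.** The example in Section 3.2 uses the mutually unbiased bases of Wootters and Fields (1989), which form a 2-design (Klappenecker and Rötteler, 2005). Section 4.1 builds on an idea of Chakrabarti and Regev (2012): inner products between two large sets of Gaussian vectors behave like a mixture of shifted unit Gaussians. Montanaro (2019) used this idea to show that squared inner products are hard to simulate with classical communication. We prove the finite spectral version that we need. The new step is a product theorem for symmetric DPPs, whose items are dependent both within and across blocks.

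## 3 The Optimal Rejection Rate

### 3.1 Proposal Construction

Let $F=S^{1/2}O\Sigma^{1/2}$, so that $A=FJF^\top$ and $\mathrm{col}(F)=\mathrm{col}(A)$. Let $G_j=[g_1,Jg_1,\dots,g_j,Jg_j]\in\mathbb R^{2m\times2j}$, where the $g_t\in\mathbb C^m$ are independent standard complex Gaussian vectors ($\mathbb Eg_tg_t^*=I$). Our unnormalized proposal is

$$f(Y)=\sum_{E,\,j:\ |E|+2j=|Y|}\frac{\mathbb E\det\big([V_{:,E},\,FG_j]_{Y,:}\big)^2}{j!\,(j+1)!},\tag{3}$$

where $E$ ranges over sets of columns of $V$. It is a multiple of a member of $\mathcal Q(\mathcal F_L)$.

**Theorem 1.** *For every kernel $L=VV^\top+A$ and every $Y$, we have $\det(L_Y)\le f(Y)$. Moreover, $\sum_Yf(Y)=U_*\det(I+L)$. Hence $U(L,\mathcal F_L)\le U_*$.*

*Proof sketch*: Gram–Schmidt orthogonalization turns the Gaussian expectations in (3) into Catalan numbers, which are the moments of $x$. This gives the domination term by term. It also gives $f(Y)=\mathbb E\det((L_x)_Y)$ for $L_x=VV^\top+xFF^\top+\sqrt{1-x^2}\,A$, from which the total mass follows. The full proof is in Appendix A.1.

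### 3.2 Matching Lower Bound

An ONDPP with a given spectrum has the form $L=ZXZ^\top$. Here $Z$ has orthonormal columns, and $X=\mathrm{diag}(\rho_1,\dots,\rho_a)\oplus\Sigma J$ with $\rho_i>0$ and $0\le a\le K$.

**Theorem 2.** *Fix any such $X$.*

*(a) There is an explicit $Z$ with at most $2K^2+2K$ rows for which $U(L,\mathcal F_L)=U_*$.*

*(b) If $Z$ is uniformly random among $M\times(a+K)$ matrices with orthonormal columns, then $U(L,\mathcal F_L)\to U_*$ in probability as $M\to\infty$.*

*Proof sketch*: The items come in pairs $\zeta,J\zeta$, where $\zeta$ ranges over a 2-design. We put a nonnegative weight on each union of pairs. Every elementary DPP has expected weight at most one, while the NDPP has expected weight exactly $U_*$. A large random feature matrix contains an approximate rescaled copy of this example. The full proof is in Appendix A.2.

### 3.3 Average Number of Rejections

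**Corollary 1.** *Let $\lambda=\sum_j\omega_j$. Then $U_*=\Theta\big((1+\lambda)^{-3/2}\big)\cdot\widehat U$, with absolute constants. The largest value of $U_*$ is $\mathrm{Cat}_{K/2+1}/2^{K/2}$, attained when all $\sigma_j=1$. Also, $U_*=1$ for $K=2$, and $U_*>1$ for every spectrum with $K\ge4$.*

The proof is in Appendix A.3. Since $\lambda=\Theta(\log\widehat U)$, the rate of Han et al. is optimal for every spectrum, up to a factor $\Theta((1+\log\widehat U)^{3/2})$. By Theorem 2(b), this is also the typical situation when $M$ is very large compared with $K$.

## 4 Sampling with Additional Features

### 4.1 Lower Bound for Arbitrary Features

Theorem 2 leaves two ways out: the sampler could build its tree on a larger feature space tailored to $L$, or it could tolerate some error. The next theorem allows both.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $M\ge CK$, $\ell=\log(M/K)$ and $\delta=2e^{-cK/\ell}$. There is a skew-symmetric $L\in\mathbb R^{M\times M}$ of rank at most $K$ such that, for every subspace $\mathcal F$ with $\dim\mathcal F\le cM/\ell$, some event $\mathcal E$ satisfies*

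$$\Pr\nolimits_L(\mathcal E)\ge1-\delta\qquad\text{and}\qquad q(\mathcal E)\le\delta\quad\text{for all }q\in\mathcal Q(\mathcal F).$$

*Consequently, every selection sampler over $\mathcal F$ with total variation error at most $1/2$ has cost at least $\frac18e^{cK/\ell}$.*

With $O(K)$ features the worst-case cost is therefore $2^{\Omega(K)}$. With $\mathrm{poly}(K)$ features it is $2^{\Omega(K/\log K)}$, already on a ground set of size $\mathrm{poly}(K)$.

*Proof sketch*: The kernel has $\Theta(K/\ell)$ independent blocks of rank $O(\ell)$. In each block, a left item and a right item attract with strength $g^2$, where $g$ is a normalized inner product of Gaussian vectors. We test pairs with $\cos(\xi g)$, for a large constant $\xi$. On every large rectangle of pairs, its average has size $O(e^{-\xi^2/2})$. Weighting by $g^2$ makes the average larger by a factor of order $\xi^2$. For a symmetric DPP, a product of $t$ such tests can be written using inner products of vectors of norm at most $2^{t/2}$. The rectangle bound therefore multiplies across blocks, with a loss of only a factor $2$ per block. The full proof is in Appendix A.4.

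### 4.2 Features Needed for a Constant Rate

**Theorem 4.** *Let $d=\dim\mathcal F_L\le2K$ and $0<\varepsilon\le1$. There is a subspace $\mathcal F$ of dimension at most $(12d^{3/2}/\varepsilon)^d+d$ with $U(L,\mathcal F)\le e^\varepsilon$.*

*Proof sketch*: We cluster the items by the direction of their feature vectors. We use one new feature per cluster, together with $d$ features for the rounding error. The full proof is in Appendix A.5.

Thus $2^{O(K\log K)}$ features give cost at most $2$, for any $M$. Conversely, take $K$ large and $M=\lfloor Ke^{cK/3}\rfloor$ in Theorem 3. Since $e^3/8>2$, cost $2$ requires $2^{\Omega(K)}$ features.

## 5 Conclusion

We found the exact worst-case cost of sampling an NDPP by selecting among symmetric DPP draws on its own features. We also showed that neither approximation nor polynomially many additional features make this cost polynomial.

These results count draws. They do not bound the running time of samplers that combine or modify draws, and we have not analyzed the time needed to choose a component of (3). The constants in Theorem 3 are very poor, so its content is asymptotic. It remains open whether $\mathrm{poly}(K)$ features allow cost $2^{o(K)}$, and whether the logarithm in the exponent of Theorem 4 is needed.

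## A Proofs

### A.1 Proof of Theorem 1

For $T\in\mathbb R^{2j\times2m}$, put $\varphi(T)=\mathbb E\det(TG_j)^2/(j!\,(j+1)!)$.

**Claim 1.** *We have $\varphi(T)=\mathbb E\det\big(xTT^\top+\sqrt{1-x^2}\,TJT^\top\big)$ and*

$$\det(TJT^\top)\le\varphi(T)\le\det(TT^\top).$$

*Both inequalities are equalities if the row space of $T$ is $J$-invariant.*

We also use the following expansion, valid for any square matrix $B$ and any $W$ with the same number of rows:

$$\det(B+WW^\top)=\sum_E\det\begin{pmatrix}B&W_{:,E}\\-W_{:,E}^\top&0\end{pmatrix}=\sum_E\det(W_{:,E}^\top W_{:,E})\det(R_EBR_E^\top).\tag{4}$$

The last sum is over sets $E$ of linearly independent columns, and the rows of $R_E$ are an orthonormal basis of $\mathrm{col}(W_{:,E})^\perp$. The first equality expands $\det\begin{pmatrix}B&W\\-W^\top&I\end{pmatrix}$ in the diagonal entries of $I$. The second follows by rotating $\mathrm{col}(W_{:,E})$ onto the first coordinates.

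Fix $Y$, and take $W=V_{Y,:}$ and $T_E=R_EF_{Y,:}$. The same rotation shows that

$$f(Y)=\sum_{E:\ |Y|-|E|\text{ even}}\det(W_{:,E}^\top W_{:,E})\,\varphi(T_E).$$

Apply (4) with $B=A_Y$, so that $R_EBR_E^\top=T_EJT_E^\top$. Skew-symmetric determinants of odd order vanish, so Claim 1 gives $\det(L_Y)\le f(Y)$.

Next apply (4) with $B=(xFF^\top+\sqrt{1-x^2}\,A)_Y$. Transposition shows that each term with $|Y|-|E|$ odd is an odd function of $x$, so it has mean zero. Claim 1 then gives $f(Y)=\mathbb E\det((L_x)_Y)$, where $L_x=VV^\top+xFF^\top+\sqrt{1-x^2}\,A$. Summing over $Y$ and using (2),

$$\sum_Yf(Y)=\mathbb E\det(I+L_x)=\det(S)\,\mathbb E\prod_{j=1}^m\big((1+x\sigma_j)^2+(1-x^2)\sigma_j^2\big).$$

The $j$-th factor equals $(1+\sigma_j^2)(1+\omega_jx)$, and $\det(I+L)=\det(S)\prod_j(1+\sigma_j^2)$. This proves the theorem.

*Proof of Claim 1.* All four quantities vanish if $T$ has dependent rows, and all are multiplied by $\det(R)^2$ when $T$ is replaced by $RT$. We may therefore assume that the rows $t_1,\dots,t_{2j}$ are orthonormal. After a further orthogonal change of rows, $TJT^\top$ is block diagonal, with $2\times2$ blocks whose off-diagonal entries are $\pm c_s$. Here $c_s=\langle t_{2s},Jt_{2s-1}\rangle\in[-1,1]$.

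As vectors in $\mathbb C^m$, rows from different pairs are now orthogonal. Within a pair, $t_{2s}-\mathrm ic_st_{2s-1}$ is orthogonal to $t_{2s-1}$ in $\mathbb C^m$ and has norm $\sqrt{1-c_s^2}$. The map $t\mapsto G_j^\top t$ is multiplication by a standard complex Gaussian matrix. So the rows of $TG_j$ are distributed as

$$\gamma_s,\qquad c_sJ\gamma_s+\sqrt{1-c_s^2}\,\gamma_s'\qquad(s=1,\dots,j),$$

where all $\gamma_s,\gamma'_s$ are independent standard Gaussians in $\mathbb C^j$.

Expand the determinant in the even-numbered rows and square it. Each cross term is odd in some $\gamma'_s$, so it has mean zero. A determinant that uses $u$ primed vectors consists of $j-u$ pairs $(\gamma,J\gamma)$ and $2u$ independent $\mathcal N(0,I_{2j}/2)$ rows. Apply Gram–Schmidt to the pairs first. A standard Gaussian in $\mathbb C^k$ has $\mathbb E\|\gamma\|^4=k(k+1)$, so the mean square of this determinant is

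$$\prod_{k=u+1}^jk(k+1)\cdot\frac{(2u)!}{4^u}=j!\,(j+1)!\;\mathbb Ex^{2u}.$$

Therefore

$$\varphi(T)=\mathbb E\prod_{s=1}^j\big(c_s^2+(1-c_s^2)x^2\big)=\mathbb E\prod_{s=1}^j\big(x^2+(1-x^2)c_s^2\big),$$

which is the stated identity. The product lies between $\prod_sc_s^2=\det(TJT^\top)$ and $1=\det(TT^\top)$. If the row space is $J$-invariant, then $TJT^\top$ is orthogonal and every $c_s^2=1$. ∎

### A.2 Proof of Theorem 2

If $m=1$, then $U_*=1$ and Theorem 1 gives equality for every $Z$. Let $m\ge2$. For any function $w\ge0$ on subsets, the inequality $\Pr_L\le Uq$ implies

$$\mathbb E_Lw\le U\,\mathbb E_qw.\tag{5}$$

**Part (a).** First let $a=0$. By Bertrand's postulate there is a prime $p$ with $m<p<2m$, and it is odd. Let $\mathcal D\subset\mathbb C^m$ consist of the $m$ coordinate vectors and the $p^2$ vectors

$$p^{-1/2}\big(e^{2\pi\mathrm i(\alpha t+\beta t^2)/p}\big)_{t=1}^m,\qquad\alpha,\beta\in\mathbb Z_p.$$

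Modulo an odd prime, a multiset of two residues is determined by its sum and its sum of squares. Hence

$$\sum_{\zeta\in\mathcal D}\zeta\zeta^*=(p+1)I,\qquad\sum_{\zeta\in\mathcal D}\zeta_s\zeta_t\bar\zeta_u\bar\zeta_v=\delta_{su}\delta_{tv}+\delta_{sv}\delta_{tu}.\tag{6}$$

The second expression equals the corresponding moment of a standard complex Gaussian vector.

Let $Z^0$ have the two rows $\zeta/\sqrt{p+1}$ and $J\zeta/\sqrt{p+1}$ for each $\zeta\in\mathcal D$. By (6) its columns are orthonormal, and it has $2(p^2+m)\le2K^2+K$ rows. Define $w(Y)=(p+1)^{2j}/(j+1)!$ if $Y$ is a union of $j\ge0$ of these pairs, and $w(Y)=0$ otherwise.

Let $T\in\mathbb R^{2j\times2m}$. As a function of any one vector $\zeta^{(t)}$, the determinant of $T[\zeta^{(1)},J\zeta^{(1)},\dots,\zeta^{(j)},J\zeta^{(j)}]$ is a real quadratic form that is invariant under multiplication by phases. It is therefore a Hermitian form. By (6), summing its square over $\mathcal D^j$ gives $\mathbb E\det(TG_j)^2$. Tuples with a repetition contribute zero, and each union of $j$ pairs arises $j!$ times. Thus

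$$\sum_{|Y|=2j}w(Y)\det(Z^0_{Y,:}T^\top)^2=\varphi(T).\tag{7}$$

An elementary DPP over $\mathrm{col}(Z^0)$ has probabilities $\det(Z^0_{Y,:}T^\top)^2$ with $TT^\top=I$. Its expected weight is zero if its rank is odd. If its rank is even, the expected weight is at most one by (7) and Claim 1. So $\mathbb E_qw\le1$ for all $q\in\mathcal Q(\mathcal F_L)$.

For the target $L=Z^0\Sigma JZ^{0\top}$ we may take $F=Z^0\Sigma^{1/2}$, and $\Sigma$ commutes with $J$. We use the equality case of Claim 1 twice.

- If $w(Y)>0$, the row space of $F_{Y,:}$ is $J$-invariant. Hence $\det(L_Y)=f(Y)$.
- For every value of $G_j$, the row space of $T=(\Sigma^{1/2}G_j)^\top$ is $J$-invariant. Hence the sum in (7) equals $\det(TT^\top)$. By Cauchy–Binet, this is the same sum without the weights.

Together with (3) and Theorem 1, these facts give

$$\sum_Yw(Y)\det(L_Y)=\sum_Yw(Y)f(Y)=\sum_Yf(Y)=U_*\det(I+L).$$

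So $\mathbb E_Lw=U_*$. Now (5) and Theorem 1 give $U(L,\mathcal F_L)=U_*$.

For general $a$, take $Z^1=I_a\oplus Z^0$ and let $w$ ignore the first $a$ items. On the remaining items, the target restricts to the NDPP above, and every DPP over $\mathrm{col}(Z^1)$ restricts to a DPP over $\mathrm{col}(Z^0)$. So again $\mathbb E_Lw=U_*$ and $\mathbb E_qw\le1$.

**Part (b).** Write $Z=\Xi(\Xi^\top\Xi)^{-1/2}$, where the rows of $\Xi$ are the first $M$ terms of an infinite sequence of independent standard Gaussians in $\mathbb R^{a+K}$. Almost surely this sequence is dense and $\Xi^\top\Xi/M\to I$. So for each large $M$ we can select distinct rows of $\sqrt M\,Z$, one for each row of $Z^1$, that form a matrix $Z'$ with $Z'\to Z^1$.

Put $w_M(Y)=M^{|Y|}w(Y)$ if $Y$ contains only selected items, and $w_M(Y)=0$ otherwise. Then

$$\mathbb E_Lw_M=\sum_Yw(Y)\frac{\det((Z'XZ'^\top)_Y)}{\det(I+X)}\longrightarrow U_*.$$

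An elementary DPP over $\mathrm{col}(Z)$ has expected weight $\sum_Yw(Y)\det(Z'_{Y,:}T^\top)^2$ with $TT^\top=I$. This is at most $1+o(1)$, uniformly over the compact set of such $T$. The result follows from (5) and Theorem 1. ∎

### A.3 Proof of Corollary 1

The variable $y=1-x$ has density $\frac2\pi\sqrt{y(2-y)}$ on $[0,2]$, and

$$U_*/\widehat U=\mathbb E\prod_j\Big(1-\frac{y\,\omega_j}{1+\omega_j}\Big).$$

The $j$-th factor lies in $[0,e^{-y\omega_j/2}]$. So the ratio is at most $\mathbb Ee^{-y\lambda/2}=O((1+\lambda)^{-3/2})$. When $y\le1/(2+2\lambda)$, the product is at least $1-y\lambda\ge1/2$. This event has probability $\Omega((1+\lambda)^{-3/2})$.

Expanding (1) gives $U_*=\sum_te_{2t}(\omega_1,\dots,\omega_m)\,\mathrm{Cat}_t/4^t$, where $e_k$ is the elementary symmetric polynomial. This equals $1$ for $m=1$, exceeds $1$ for $m\ge2$, and is nondecreasing in each $\omega_j$. When all $\omega_j=1$, the Beta integral gives $U_*=\frac{2^{m+3}}\pi\mathrm B(m+\frac32,\frac32)=\mathrm{Cat}_{m+1}/2^m$. ∎

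### A.4 Proof of Theorem 3

Set $\xi=100$, $\kappa=e^{-\xi^2/2}$, $R=M/K$, and

$$s=\lceil48\kappa^{-2}\log R\rceil,\qquad r=2\xi^4s,\qquad N=\lfloor rR\rfloor,\qquad n=\lfloor K/(2r)\rfloor.$$

By taking $C$ large we may assume that $R$ is as large as needed. In particular, $2s\le N\le R^2$. If $n=0$, then $K=O(\ell)$ and the theorem is trivial for small $c$. Otherwise $n\ge K/(4r)$ and $M/8\le Nn\le M/2$.

For a nonnegative vector $\mu$, write $D_\mu=\mathrm{diag}(\mu)$ and $\bar\mu=\max(1,\|\mu\|_1)$.

**Claim 2.** *There are $\Gamma\in\mathbb R^{N\times N}$ of rank at most $r$ and $H\in[-1,1]^{N\times N}$ such that:*

*(i) every row and column of $\Gamma$ has squared norm at most $2/N$, and $\|\Gamma\|^2\le\kappa/4$;*

*(ii) $\sum_{i,j}H_{ij}\Gamma_{ij}^2\ge(\xi^2-2)\kappa$;*

*(iii) $\|D_\mu^{1/2}HD_\nu^{1/2}\|\le3\kappa\sqrt{\bar\mu\bar\nu}$ for all $\mu,\nu\in[0,1/s]^N$.*

Let $L$ be the direct sum of $n$ copies of

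$$L_0=2\begin{pmatrix}0&\Gamma\\-\Gamma^\top&0\end{pmatrix},$$

padded with zeros to size $M$. Its rank is at most $2rn\le K$. Each block has $N$ left items and $N$ right items.

Now fix $\mathcal F$. For small $c$ we have $\dim\mathcal F\le\kappa M/(32s)$. Call an item $i$ *heavy* if $(\Pi_{\mathcal F})_{ii}>1/s$, and *light* otherwise. There are at most $s\dim\mathcal F\le\kappa Nn/4$ heavy items. So $n'\ge n/2$ of the blocks are *clean*, meaning that they contain at most $\kappa N/2$ heavy items. For a clean block $b$, define

$$h_b(Y)=2^{-|Y\cap b|}\sum_{i,j}H_{ij},$$

where $i$ and $j$ range over the light left items and the light right items of $Y\cap b$, respectively. Since $k2^{-k}\le1/2$ for every integer $k\ge0$, we have $|h_b|\le1/4$.

**Claim 3.** *For every clean block $b$, $\mathbb E_Lh_b\ge24\kappa$.*

**Claim 4.** *For every $q\in\mathcal Q(\mathcal F)$ and every set $\mathcal B$ of $t$ clean blocks, $\big|\mathbb E_q\prod_{b\in\mathcal B}h_b\big|\le(6\kappa)^t$.*

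Let $\mathcal E$ be the event that $\sum_bh_b\ge15\kappa n'$, where the sum is over clean blocks. Under $\Pr_L$ the blocks are independent. Claim 3 and Hoeffding's inequality give $\Pr_L(\mathcal E^c)\le e^{-648\kappa^2n'}$.

Next let $\gamma=72\kappa$ and $q\in\mathcal Q(\mathcal F)$. Expanding the product and using Claim 4 gives $\mathbb E_q\prod_b(1+\gamma h_b)\le e^{6\kappa\gamma n'}$. The product is positive. Since $1+u\ge e^{u-u^2}$ for $|u|\le1/2$, it is at least $e^{(15\kappa\gamma-\gamma^2/16)n'}$ on $\mathcal E$. Markov's inequality gives $q(\mathcal E)\le e^{-324\kappa^2n'}$.

As $n'=\Omega(K/\ell)$, both bounds are at most $\delta$ for small $c$. Finally, a sampler with cost $\tau\ge1$ and error at most $1/2$ satisfies $1/2-\delta\le\tau\delta$ by Proposition 1. Hence $\tau\ge1/(4\delta)$, which proves the theorem. It remains to prove the three claims.

*Proof of Claim 2.* We use the following standard facts.

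- $\Pr(\chi^2_k\le k-t)\le e^{-t^2/(4k)}$ and $\Pr(\chi_k^2\ge3k/2)\le e^{-k/25}$ (Laurent and Massart, 2000, Lemma 1).
- An $N\times r$ standard Gaussian matrix has norm above $\sqrt N+\sqrt r+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- The unit sphere of $\mathbb R^s$ has an $\eta$-net of size at most $(1+2/\eta)^s$. Also, $\|\Delta\|\le2\max y^\top\Delta z$ when $y$ and $z$ range over a $1/4$-net (Vershynin, 2018, Sections 4.2 and 4.4).

Let $u_1,\dots,u_N,v_1,\dots,v_N$ be independent $\mathcal N(0,I_r)$ vectors, and put

$$g_{ij}=\langle u_i,v_j\rangle/\sqrt r,\qquad\Gamma_{ij}=g_{ij}/N,\qquad H_{ij}=-\cos(\xi g_{ij}).$$

We show that each property holds with probability tending to one as $R\to\infty$.

(i) We have $r\ge50\log N$ and $r=o(N)$. So with probability tending to one, all $2N$ vectors have squared norm at most $3r/2$, and the two $N\times r$ matrices that they form have squared norm at most $4N/3$. The rows and columns of $\Gamma$ then have squared norm at most $2/N$, and $\|\Gamma\|^2\le2/r\le\kappa/4$.

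(ii) The sum is the average of the $N^2$ variables $-g_{ij}^2\cos(\xi g_{ij})$. Their second moments are at most $\mathbb Eg_{ij}^4\le9$, and two of them are independent unless they share a row or a column. So the variance of the average is $O(1/N)$. As $r\to\infty$, $g_{11}$ converges in law to $g\sim\mathcal N(0,1)$, with bounded fourth moment. The mean therefore tends to $-\mathbb E[g^2\cos(\xi g)]=(\xi^2-1)\kappa$.

(iii) Fix $\mathcal I,\mathcal J\subseteq[N]$ of size $s$. For $i\in\mathcal I$, let $d_i$ be the squared distance from $u_i$ to the span of the $u_{i'}$ with $i'\in\mathcal I$ and $i'<i$. The $d_i$ are independent $\chi^2$ variables with between $r-s$ and $r$ degrees of freedom. Call row $i$ *bad* if $d_i<(1-\xi^{-2})r$. Since $s\le r/(2\xi^2)$, this has probability at most $e^{-r/(16\xi^4)}=e^{-s/8}$. So, except with probability $2^se^{-\kappa^2s^2/8}$, at most $\kappa^2s$ rows are bad.

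Condition on such vectors $u_i$. Reveal the $g_{ij}$ with $(i,j)\in\mathcal I\times\mathcal J$ one at a time, column by column, in increasing order of $i$. Given the past, $g_{ij}$ is Gaussian with variance $d_i/r$. Let $\bar H_{ij}$ be the conditional mean of $H_{ij}$. In a row that is not bad,

$$|\bar H_{ij}|\le e^{-\xi^2d_i/(2r)}\le\sqrt e\,\kappa.$$

Hence $\|\bar H\|_F^2\le(e+1)\kappa^2s^2$, and so $\|\bar H\|\le2\kappa s$.

The entries of $\Delta=H_{\mathcal I,\mathcal J}-\bar H$ are martingale differences, each conditionally confined to an interval of length $2$. For unit vectors $y,z$, the Azuma–Hoeffding inequality gives $\Pr(y^\top\Delta z>\kappa s/2)\le e^{-\kappa^2s^2/8}$. The net bound then gives $\Pr(\|\Delta\|>\kappa s)\le81^se^{-\kappa^2s^2/8}$.

Our parameters satisfy $\kappa^2s^2/8\ge3s\log N$, and there are at most $N^{2s}$ choices of $(\mathcal I,\mathcal J)$. So with probability at least $1-(2^s+81^s)N^{-s}$, every $s\times s$ submatrix of $H$ has norm at most $3\kappa s$.

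Finally, $\|D_\mu^{1/2}HD_\nu^{1/2}\|^2=\|D_\nu^{1/2}H^\top D_\mu HD_\nu^{1/2}\|$ is convex in $\mu$, and by symmetry it is convex in $\nu$. The vectors $\mu/\bar\mu$ and $\nu/\bar\nu$ lie in the polytope $\{z\in[0,1/s]^N:\|z\|_1\le1\}$. Its vertices are the vectors $\mathbf 1_{\mathcal I}/s$ with $|\mathcal I|\le s$. At any pair of vertices the norm is at most $3\kappa$, which proves (iii). ∎

*Proof of Claim 3.* Weighting by $2^{-|Y\cap b|}$ replaces the kernel $L_0$ with $L_0/2$. It multiplies the total mass by

$$\frac{\det(I+\Gamma^\top\Gamma)}{\det(I+4\Gamma^\top\Gamma)}\ge e^{-3\|\Gamma\|_F^2}\ge e^{-6}.$$

With $\widetilde\Gamma=\Gamma(I+\Gamma^\top\Gamma)^{-1}$, the new marginal kernel is

$$I-(I+L_0/2)^{-1}=\begin{pmatrix}\Gamma\Gamma^\top(I+\Gamma\Gamma^\top)^{-1}&\widetilde\Gamma\\-\widetilde\Gamma^\top&\Gamma^\top\Gamma(I+\Gamma^\top\Gamma)^{-1}\end{pmatrix}.$$

Let $\mu$ and $\nu$ be its left and right diagonals, with the entries of heavy items set to zero. By (i), their entries lie in $[0,2/N]\subseteq[0,1/s]$. A light pair $(i,j)$ is included with probability $\mu_i\nu_j+\widetilde\Gamma_{ij}^2$.

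We compare $\sum_{i,j\text{ light}}H_{ij}(\mu_i\nu_j+\widetilde\Gamma_{ij}^2)$ with the sum in (ii). There are three errors.

- By (iii), $|\mu^\top H\nu|\le3\kappa\bar\mu\bar\nu\le12\kappa$.
- By (i), $\sum_{i,j}|\widetilde\Gamma_{ij}^2-\Gamma_{ij}^2|\le\|\widetilde\Gamma-\Gamma\|_F\|\widetilde\Gamma+\Gamma\|_F\le2\|\Gamma\|^2\|\Gamma\|_F^2\le\kappa$.
- The heavy rows and columns contribute at most $(\kappa N/2)(2/N)=\kappa$ to $\sum_{i,j}\Gamma_{ij}^2$.

Hence $\mathbb E_Lh_b\ge e^{-6}(\xi^2-16)\kappa\ge24\kappa$. ∎

*Proof of Claim 4.* By convexity we may take $q$ to be a single symmetric DPP over $\mathcal F$. Let $P$ be its marginal kernel restricted to the union of the blocks in $\mathcal B$, and let $Y$ denote the sample restricted to that union. Then $\mathbb E\prod_{i\in Y}z_i=\det(I-P+D_zP)$. Substitute $z_i=(1+y_i)/2$ and compare coefficients of $\prod_{i\in T}y_i$ to get

$$\mathbb E\big[2^{-|Y|}\mathbf 1_{T\subseteq Y}\big]=\det(I-P/2)\det(P'_T),\qquad P'=P(2I-P)^{-1}.$$

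Here $0\preceq P'\preceq P$ and $0<\det(I-P/2)\le e^{-\mathrm{tr}(P)/2}$.

Let $\mathbf i$ range over the choices of one light left item from each block of $\mathcal B$. Let $\mathbf j$ range over the corresponding choices of light right items. Then

$$\mathbb E_q\prod_{b\in\mathcal B}h_b=\det(I-P/2)\sum_{\mathbf i,\mathbf j}(H^{\otimes t})_{\mathbf i\mathbf j}\det(P'_{\mathbf i\cup\mathbf j}).\tag{8}$$

Write $P'$ as the Gram matrix of vectors $\phi_i$, and let $\Pi_{\mathbf i}$ project onto the span of $\{\phi_i:i\in\mathbf i\}$. Orthonormalizing the two families separately gives

$$\det(P'_{\mathbf i\cup\mathbf j})=\det(P'_{\mathbf i})\det(P'_{\mathbf j})\det(I-\Pi_{\mathbf i}\Pi_{\mathbf j}),$$

where both sides vanish if either family is dependent. By Cauchy–Binet,

$$\det(I-\Pi_{\mathbf i}\Pi_{\mathbf j})=\sum_{|E|=|E'|}(-1)^{|E|}\det\big((\Pi_{\mathbf i})_{E,E'}\big)\det\big((\Pi_{\mathbf j})_{E,E'}\big).$$

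This is the inner product of a vector depending only on $\mathbf i$ with a vector depending only on $\mathbf j$. Their squared norms are $\det(I+\Pi_{\mathbf i})\le2^t$ and $\det(I+\Pi_{\mathbf j})\le2^t$.

Let $\mu^b$ and $\nu^b$ be the left and right diagonals of $P$ in block $b$, with the entries of heavy items set to zero. Since $P_{ii}\le(\Pi_{\mathcal F})_{ii}$, both vectors lie in $[0,1/s]^N$. Put $\mu=\bigotimes_b\mu^b$ and $\nu=\bigotimes_b\nu^b$. Hadamard's inequality gives $\det(P'_{\mathbf i})\le\mu_{\mathbf i}$ and $\det(P'_{\mathbf j})\le\nu_{\mathbf j}$. We can therefore write

$$\det(P'_{\mathbf i\cup\mathbf j})=\mu_{\mathbf i}\nu_{\mathbf j}\langle\alpha_{\mathbf i},\beta_{\mathbf j}\rangle,\qquad\|\alpha_{\mathbf i}\|,\|\beta_{\mathbf j}\|\le2^{t/2}.$$

Apply the operator norm bound to each coordinate of these vectors, and then Cauchy–Schwarz. The sum in (8) is at most, in absolute value,

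$$2^t\,\big\|D_\mu^{1/2}H^{\otimes t}D_\nu^{1/2}\big\|\sqrt{\|\mu\|_1\|\nu\|_1}\le\prod_{b\in\mathcal B}6\kappa\,\bar\mu^b\bar\nu^b.$$

The last step uses (iii) and the multiplicativity of the operator norm under tensor products. Finally, $\mathrm{tr}(P)\ge\sum_b(\|\mu^b\|_1+\|\nu^b\|_1)$, and $\max(1,u)\,e^{-u/2}\le1$ for all $u\ge0$. So the factor $\det(I-P/2)$ absorbs every $\bar\mu^b\bar\nu^b$, leaving $(6\kappa)^t$. ∎

### A.5 Proof of Theorem 4

Let the columns of $Z\in\mathbb R^{M\times d}$ be an orthonormal basis of $\mathcal F_L$, and let $z_i$ be its rows. Then $V=ZV'$ and $A=ZA'Z^\top$ for some $V'$ and some skew-symmetric $A'$.

The first equality in (4) writes $\det(L_Y)$ as a sum, over $E$, of squared Pfaffians. For fixed $E$ and $k=|Y|$, the Pfaffian is an alternating multilinear function of $(z_i)_{i\in Y}$. Hence $\Pr_L$ is a mixture of distributions $Y\mapsto\Psi_Y^2$, where $\Psi_Y$ denotes the $Y$-coordinate of a unit vector

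$$\Psi=\sum_{T\subseteq[d],\,|T|=k}\psi_T\bigwedge_{t\in T}Z_{:,t}\in\Lambda^k\mathbb R^M,\qquad\|\psi\|=1.$$

It suffices to dominate each such distribution, using one space $\mathcal F$ for all of them.

Put $\theta=\varepsilon/(4d)$. Take a $(\theta/\sqrt d)$-net of the unit sphere of $\mathbb R^d$ with at most $(12d^{3/2}/\varepsilon)^d$ points. Assign each nonzero row $z_i$ to a net point nearest to $z_i/\|z_i\|$. This partitions those items into cells. Let $\bar Z$ be obtained by replacing each such row with $\|z_i\|$ times its net point, and let $\Delta=Z-\bar Z$. Since $\sum_i\|z_i\|^2=d$, we have $\|\Delta\|_F\le\theta$ and $\|\bar Z\|\le1+\theta$.

Let $\Phi$ have one unit column per nonempty cell, proportional to $\|z_i\|$ on the cell and zero elsewhere. Its columns are orthonormal, and $\mathrm{col}(\bar Z)\subseteq\mathrm{col}(\Phi)$. The space $\mathcal F=\mathrm{col}[\Delta,\Phi]$ satisfies the stated dimension bound.

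Substituting $Z=\Delta+\bar Z$ gives

$$\Psi=\sum_{E\subseteq[d],\,|E|\le k}\Big(\bigwedge_{t\in E}\Delta_{:,t}\Big)\wedge\Psi^E,\qquad\Psi^E=\sum_{T\supseteq E}\pm\psi_T\bigwedge_{t\in T\setminus E}\bar Z_{:,t}.$$

Here $\|\Psi^E\|\le\|\bar Z\|^{k-|E|}\le(1+\theta)^d$. Expand $\Psi^E$ in wedge products of columns of $\Phi$, indexed by sets $\mathcal C$ of $k-|E|$ cells. This gives

$$\Psi_Y=\sum_{E,\mathcal C}c_{E,\mathcal C}\det\big([\Delta_{:,E},\Phi_{:,\mathcal C}]_{Y,:}\big),\qquad\sum_{\mathcal C}c_{E,\mathcal C}^2\le(1+\theta)^{2d}.$$

A term vanishes unless every cell in $\mathcal C$ meets $Y$. For given $Y$ and $E$, this leaves at most $\binom k{|E|}\le d^{|E|}$ choices of $\mathcal C$. The weights $(\theta/d)^{|E|}$ of the nonzero terms therefore sum to at most $(1+\theta)^d$. By Cauchy–Schwarz,

$$\Psi_Y^2\le(1+\theta)^d\sum_{E,\mathcal C}(d/\theta)^{|E|}\,c_{E,\mathcal C}^2\,\det\big([\Delta_{:,E},\Phi_{:,\mathcal C}]_{Y,:}\big)^2.$$

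The right side is a nonnegative combination of elementary DPPs over $\mathcal F$. By Cauchy–Binet and Hadamard's inequality, its total mass is at most

$$(1+\theta)^{3d}\prod_{t=1}^d\Big(1+\frac d\theta\|\Delta_{:,t}\|^2\Big)\le e^{4d\theta}=e^\varepsilon.\qquad∎$$
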